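# Rank discrimination after reduction to one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ćwik and Mielniczuk suggested applying their univariate rank discrimination method to multivariate data transformed to the line. We determine how far this approach can go when the transformation creates no ties and does not use the class labels. The pooled density on $[0,1]^d$ is assumed to be bounded away from zero and infinity, and the posterior probability belongs to a known Hölder class of order $\alpha$. For the best fixed transformation followed by the best rank rule, the minimax excess error from $N$ observations has exact order $N^{-\alpha/(2\alpha+d)}+N^{-2/(d+2)}$. Thus the unrestricted minimax rate is attained for every $\alpha$ in the plane, and for $d\ge3$ exactly when $\alpha\le 2d/(d-2)$. The second term is unavoidable even for linear posterior probabilities. If the transformation may be randomized and may depend on the unlabelled training sample, the exact order is $N^{-\alpha/(2\alpha+d)}+N^{-2/d}$.

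**Keywords:** Rank discrimination; Dimension reduction; Hilbert curve; Minimax lower bound; Local bandwidth; Rate distortion

## 1. Introduction

This paper concerns discriminant rules which map multivariate observations to the real line and then use only their ranks in the pooled sample. Rank rules were developed by Randles et al. (1978) and Conover and Iman (1980). Ćwik and Mielniczuk (1995) obtained a nonparametric rule by smoothing the ranks with a kernel; see also Gijbels and Mielniczuk (1995). They noted that their method is univariate, and suggested that a suitable transformation could bring multivariate data within its scope. We ask what the best transformation and the best rank rule can achieve together.

The transformation by itself need not lose anything. Space-filling curves preserve the Bayes error, and rules based on them were studied by Skubalska-Rafajłowicz (2001). Pestov (2013) obtained universal consistency after reduction to the line by a Borel isomorphism. Rates are another matter. Along the Hilbert curve a linear function is in general only Hölder continuous of order $1/d$. The usual balance of bias and variance for a local average therefore stops at $N^{-1/(d+2)}$, whereas unrestricted rules attain $N^{-\alpha/(2\alpha+d)}$ under smoothness $\alpha$ (Yang (1999), Audibert and Tsybakov (2007)). For the related rules based on adaptive partitions, the guarantees of Binev et al. (2014) cover $\alpha\le1$, or $\alpha\le2$ when cells may be cut by hyperplanes. We know of no earlier lower bound for rank rules that covers all transformations and exceeds the unrestricted one.

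We show (Section 3) that the true limit for a fixed transformation is $N^{-2/(d+2)}$, the square of the rate just mentioned. No fixed transformation and no rank rule can pass this limit. Down to it, the unrestricted rate is attained by averaging labels along the Hilbert curve with a locally chosen bandwidth (Section 4). No margin condition is assumed and no logarithmic factors appear. For transformations built from the unlabelled training sample the limit moves to $N^{-2/d}$, which is again attained (Section 5).

Our results concern worst-case rates. The constructions use the parameters of the smoothness class, and we make no claim about their behaviour in small samples. For one intermediate kind of transformation we prove only a lower bound.

## 2. Definitions

Let $f_1,f_2$ be densities on $Q=[0,1]^d$ with prior probabilities $\pi,1-\pi$. Label the two populations by $Y=1$ and $Y=-1$, and put
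$$h=\pi f_1+(1-\pi)f_2,\qquad g(x)=E(Y\mid X=x)=\frac{\pi f_1(x)-(1-\pi)f_2(x)}{h(x)}.$$
The training pairs $(X_1,Y_1),\dots,(X_N,Y_N)$ are i.i.d. Thus, unlike Ćwik and Mielniczuk, we let the two sample sizes be random and treat $\pi$ as unknown. A rule $\hat I\in\{-1,1\}$ classifies an independent observation $Z$ with density $h$. Its mean probability of error exceeds the Bayes error by
$$\mathcal E=E\,|g(Z)|\,1\{\hat I\,g(Z)<0\}.\tag{2.1}$$

Fix $\alpha>0$, $L>0$ and $B\ge2$, and let $\ell=\lceil\alpha\rceil-1$. Write $|D^ig(x)|$ for the largest absolute partial derivative of order $i$. The class $\mathcal P$ consists of the pairs $(h,g)$ such that

- $1/B\le h\le B$ on $Q$;
- $|D^ig|\le L$ for $1\le i\le\ell$, and the derivatives of order $\ell$ are Hölder continuous with exponent $\alpha-\ell$ and constant $L$.

We call $g$ *linear* if
$$g(x)=\tau(x_j-a),\qquad 1\le j\le d,\quad 0\le a\le1,\quad 0<\tau\le\tau_0:=\min(L,1/4).\tag{2.2}$$
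These functions satisfy the smoothness condition for every $\alpha$.

A *reduction* is a Borel function $S:Q\to\mathbb R$ for which $S(X_1),\dots,S(X_N),S(Z)$ are almost surely distinct. A *rank rule* is any function, possibly randomized, of the training labels listed in increasing order of $S(X_i)$ and of
$$R=\#\{i:S(X_i)<S(Z)\}.$$
The rule of Ćwik and Mielniczuk with rank-based bandwidths has this form, as do the rank linear and quadratic discriminant functions. We consider three kinds of reduction, all of which may depend on $N$ and $\mathcal P$.

a) A *fixed* reduction is deterministic and is the same for all members of $\mathcal P$.

b) An *independent* reduction is random and independent of the training sample and of $Z$. Its law may depend on $h$, but not on $g$. Examples are a random projection and a principal component of a separate unlabelled sample.

c) A *sample-based* reduction is a measurable function of $x$, of $X_1,\dots,X_N$ and of an independent randomization.

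Reductions using the labels are excluded, because they can encode the decisions of an arbitrary multivariate rule.

Let $\mathcal R_N^{\rm fix}$ and $\mathcal R_N^{\rm sam}$ be the infima of $\sup_{\mathcal P}\mathcal E$ over all rank rules and all reductions of kind a) and c), respectively. Put
$$\varepsilon_N=N^{-\alpha/(2\alpha+d)}.$$
The letters $c,C$ denote positive constants depending only on $d,\alpha,L,B$, and $\asymp$ means equality up to such constants. Throughout, $N$ exceeds such a constant.

## 3. Bounds for the excess error

**Theorem 3.1** *For all $d\ge1$ and $\alpha>0$,*
$$\mathcal R_N^{\rm fix}\asymp N^{-\alpha/(2\alpha+d)}+N^{-2/(d+2)}.\tag{3.1}$$
*The lower bound $cN^{-2/(d+2)}$ holds already for linear $g$, even if the rank rule, though not the reduction, is told $g$.*

The unfavourable densities $h$ in this theorem depend on the reduction. A weaker obstruction remains when $h$ is uniform.

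**Theorem 3.2** *Let $h\equiv1$. For every independent reduction and every rank rule there is a linear $g$ for which $\mathcal E\ge cN^{-2/(d+1)}$.*

**Theorem 3.3** *For all $d\ge1$ and $\alpha>0$,*
$$\mathcal R_N^{\rm sam}\asymp N^{-\alpha/(2\alpha+d)}+N^{-2/d}.\tag{3.2}$$
*The lower bound $cN^{-2/d}$ holds already for $h\equiv1$ and linear $g$.*

The lower bounds are proved in the Appendix, and the upper bounds in Sections 4 and 5.

**Corollary 1** *A rank rule can attain the rate $\varepsilon_N$ over $\mathcal P$ after a fixed reduction if and only if $(d-2)\alpha\le2d$. It can do so after a sample-based reduction if and only if $(d-4)\alpha\le2d$. For an independent reduction, the condition $(d-3)\alpha\le2d$ is necessary.*

**Proof** For $j=0,1,2$, the inequality $\alpha/(2\alpha+d)\le2/(d+j)$ is equivalent to $(d+j-4)\alpha\le2d$. ∎

**Remark 1** The loss comes from combining the two steps. A one-to-one reduction loses no information if its values are kept. For $d=1$, Theorem 3.1 shows that passing to ranks does not change the rate.

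**Remark 2** We do not know whether the exponent in Theorem 3.2 is sharp.

## 4. Choice of the transformation and of the smoothing parameter

Let $\Gamma:[0,1]\to Q$ be the Hilbert curve (the identity if $d=1$). We use the following standard properties; see Sagan (1994) and He and Owen (2016). The curve carries Lebesgue measure to Lebesgue measure, and almost every point of $Q$ has a single preimage. It maps each interval $[i2^{-dk},(i+1)2^{-dk}]$ onto a dyadic cube of side $2^{-k}$, and
$$|\Gamma(t)-\Gamma(t')|\le C|t-t'|^{1/d}.\tag{4.1}$$
In particular, the image of any interval $J$ contains a cube of side $|J|^{1/d}/4$. We take the reduction $S(x)=\min\Gamma^{-1}(x)$. The density of $S(X)$ then lies between $1/B$ and $B$ on $[0,1]$.

The rule depends on an integer $M$ and a threshold $T\ge1$. If $R\le N/2$, list the training observations above $S(Z)$ in increasing order. Otherwise, list those below $S(Z)$ in decreasing order.

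A *level* is a power of two $k$ with $1\le k\le\varepsilon_N^{-2}$. At level $k$, split positions $Mk+1,\dots,2Mk$ of the list into $M$ consecutive groups of size $k$. Different levels thus use disjoint observations. Let $\bar Y_{k1},\dots,\bar Y_{kM}$ be the mean labels in these groups, and accept level $k$ if
$$\max_v\bar Y_{kv}-\min_v\bar Y_{kv}\le2Tk^{-1/2}.\tag{4.2}$$
Level 1 is always accepted. With $\hat k$ the largest accepted level, put
$$\hat g(Z)=\bar Y_{\hat k1},\qquad \hat I=\begin{cases}1,&\text{if }\hat g(Z)>0;\\-1,&\text{otherwise.}\end{cases}\tag{4.3}$$
This is a rank rule.

Pointwise choice of a bandwidth is due to Lepski (see Lepski et al. (1997)), and Balsubramani et al. (2019) make a related choice of the number of neighbours. Their thresholds contain logarithms. A constant threshold suffices here, because a polynomial that is nearly equal on all $M$ groups is nearly constant throughout the neighbourhood.

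**Proposition 4.1** *There are $M$ and $T$, depending only on $d,\alpha,L,B$, such that for all $(h,g)\in\mathcal P$ and $x\in Q$,*
$$E(\hat g(x)-g(x))^4\le C\rho(x)^4,$$
*where*
$$\rho(x)=\max\Big\{\varepsilon_N,\ \max_{1\le i\le\ell}\big(N^{-i/d}|D^ig(x)|\big)^{1/(1+2i/d)}\Big\}.$$
*For $\ell=0$ we set $\rho=\varepsilon_N$.*

Where the gradient is of order one, $\rho$ is as large as $N^{-1/(d+2)}$. Such an error matters for discrimination only if $g$ is also small. The next lemma shows that a smooth function can rarely be both small and steep. It is related to the estimates for roots of smooth functions in Ghisi and Gobbino (2013).

**Lemma 4.2** *Let $\alpha>1$, $0\le\beta\le2$ and $\alpha(1-\beta)\le2$. For $g$ as in $\mathcal P$, $1\le i\le\ell$ and $\sigma>0$,*
$$\int_Q|g|\,1\{|g|^{1+i\beta}\le\sigma^i|D^ig|\}\,dx\le C\sigma^{\alpha/(1+\alpha\beta)}.\tag{4.4}$$

Both statements are proved in the Appendix.

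**Proof of the upper bound in Theorem 3.1** If $(d-2)\alpha>2d$, replace $\alpha$ by $2d/(d-2)$ and enlarge $L$. The new class contains the old one, and the new $\varepsilon_N$ equals $N^{-2/(d+2)}$. It therefore suffices to prove $\mathcal E\le C\varepsilon_N$ when $(d-2)\alpha\le2d$.

Put $\beta=2/d$ and let $t\ge1$. If $|g|\le t\rho$, then either $|g|\le t\varepsilon_N$, or the condition in (4.4) holds for some $i$ with $\sigma=t^{1+\beta}N^{-1/d}$. Only the first alternative occurs when $\alpha\le1$. Since $\alpha(1+\beta)/(1+\alpha\beta)\le2$, Lemma 4.2 gives
$$\int_Q|g|\,1\{|g|\le t\rho\}\le Ct^2\varepsilon_N.$$
A wrong sign at $x$ requires $|\hat g(x)-g(x)|\ge|g(x)|$. By Proposition 4.1 and Markov's inequality,
$$\mathcal E\le C\int_Q|g|\min(1,\rho^4/g^4)\le C\sum_{j\ge0}2^{-4j}\int_Q|g|\,1\{|g|\le2^j\rho\}\le C\varepsilon_N.\qquad∎$$

## 5. A transformation built from the sample

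We now prove the upper bound in Theorem 3.3. For $\alpha\le2$ it follows from Theorem 3.1, so let $\alpha>2$. The idea is to make ranks stand for the points of a known grid.

Let $m$ be the largest integer with $2B(10m)^d\le N$. Put $s=1/m\asymp N^{-1/d}$ and $\delta=N^{-1/(2\alpha+d)}$, so that $\delta/s\to\infty$. Divide $Q$ into cubes $Q_1,\dots,Q_{m^d}$ of side $s$, with centres $z_1,\dots,z_{m^d}$. Call a centre *inner* if it lies in $[\delta,1-\delta]^d$.

*Matching.* A *demand* is a pair $(z,e)$, where $z$ is an inner centre and $e\in\{-1,1\}^d$. Put
$$O(z,e,r)=\{x:0\le e_j(x-z)_j\le r\text{ for all }j\}.$$
Consider all pairs formed by a demand $(z,e)$ and a training point in $O(z,e,\delta)$. Go through them in increasing order of the sup-distance from the point to $z$, and match a pair whenever both its members are still free. This is the greedy procedure familiar from stable allocation (cf. Hoffman et al. (2006)).

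Suppose that $(z,e)$ is not matched within distance $r\in[s,\delta]$. Every training point in $O(z,e,r)$ has then been taken by a demand whose centre is within $2r$ of $z$. The number of such demands is at most
$$2^d(4r/s+1)^d\le(10r/s)^d\le Nr^d/(2B).$$
The number of training points in $O(z,e,r)$ is binomial with mean at least $Nr^d/B$. By Chernoff's bound, the event in question has probability at most $\exp(-Nr^d/(8B))$.

Hence all demands are matched, except on an event of probability $O(N^{-1})$. On that event we use the reduction of Section 4 and bound the loss by 1. The expectations below are restricted to its complement. If $\xi_z$ is the largest distance from $z$ to its $2^d$ matched points, the same tail bound gives $E\xi_z^2\le Cs^2$.

*The reduction.* There is one matched point in each orthant at $z$, so $z$ lies in their convex hull. Independently for each inner $z$, select one of these points at random so that its expected position is $z$. Let $Y_z$ be its label. Given $X_1,\dots,X_N$, the $Y_z$ are independent, and Taylor's formula shows that their means are $g(z)+O(\xi_z^2)$.

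Give the training points the values $1,\dots,N$, beginning with the selected points in the order of their centres. At any other point $x\in Q_l$, put $S(x)=l+(1+x_1)/3$. A rank rule can now read off every $Y_z$, and $R$ is the index of the cube containing $Z$.

*The rule.* For each $l$, fix a cube of side $\delta$ inside $[\delta,1-\delta]^d$ and within distance $C\delta$ of $z_l$. Fit a polynomial of degree $\ell$ by least squares to the pairs $(z,Y_z)$ with $z$ in this cube. Let $\hat g_l=\sum_zw_zY_z$ be its value at $z_l$, and classify by the sign of $\hat g_R$.

The weights reproduce polynomials of degree $\ell$. They satisfy $|w_z|\le C(s/\delta)^d$, because the rescaled Gram matrix converges to the positive definite Gram matrix of the monomials on the unit cube. Consequently,
$$E|\hat g_l-g(z_l)|\le C\{\delta^\alpha+(s/\delta)^{d/2}+s^2\}\le C(\varepsilon_N+s^2).$$
A wrong sign at $x\in Q_l$ implies
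$$|g(x)|\le|\hat g_l-g(z_l)|+Cs^2+Cs|D^1g(x)|.$$
It follows that
$$\mathcal E\le C(\varepsilon_N+s^2)+B\int_Q|g|\,1\{|g|\le2Cs|D^1g|\}.$$
By Lemma 4.2, with smoothness 2 and $\beta=0$, the integral is at most $Cs^2$. This proves the upper bound in (3.2). ∎

## Appendix

**Proof of the lower bounds in Theorems 3.1–3.3.**

The bound $c\varepsilon_N$ holds for all rules by the usual Assouad argument (cf. Audibert and Tsybakov (2007)). Take $h\equiv1$ and divide $Q$ into cubes of side $\delta\asymp N^{-1/(2\alpha+d)}$. On each cube let $g$ be a smooth bump of height $c\delta^\alpha$ with an independent random sign. For small $c$, changing one sign gives Kullback–Leibler divergence at most $Cc^2N\delta^{2\alpha+d}\le1/2$. Each sign is therefore misjudged with probability at least $1/4$, and the mean excess error is at least a constant times $\delta^\alpha$.

For the remaining bounds we show that a good rank rule would reconstruct the ordered sample accurately from very little information. Step 2 is a dyadic form of the relation between information and mean squared error found by Guo et al. (2005).

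*Step 1. From decisions to locations.* Put $\tau_k=2^{-k}\tau_0$. Draw $g(x)=\tau_k(x_j-a)$ at random, with $k\ge0$ having probability $2^{-k-1}$ and with $j$ and $a$ independent and uniform. The rule may depend measurably on $g$. Let $\mathcal E_k$ be the mean excess error given $k$, averaged also over $h$ when $h$ is random. It suffices to bound
$$\bar{\mathcal E}=\sum_{k\ge0}2^{-k-1}\mathcal E_k$$
from below.

For $y\in[0,1]$ and measurable $\phi:[0,1]\to[0,1]$, we have
$$\Big(\int_0^1\phi-y\Big)^2\le2\int_0^1|y-a|\,\big|\phi(a)-1\{a<y\}\big|\,da.\tag{A.1}$$
Indeed, let $A=\int_y^1\phi$ and $A'=\int_0^y(1-\phi)$. The left side is $(A-A')^2$, and the right side is at least $A^2+A'^2$.

This already proves the lower bound in Theorem 3.3. Take $h\equiv1$ and $k=0$, and condition on $X_1,\dots,X_N$ and on the randomization of $S$. The probability $\phi_j(a)$ of deciding 1 at $Z=x$ depends on $x$ only through $R$. Hence the vector $\hat x=(\int_0^1\phi_j)_{j\le d}$ takes at most $N+1$ values as $x$ varies. By (A.1),
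$$E\int_Q|x-\hat x|^2dx\le2d\,\mathcal E_0/\tau_0.$$
But $N+1$ balls of radius $cN^{-1/d}$ cover at most half of $Q$. Thus $\mathcal E_0\ge cN^{-2/d}$.

*Step 2. Reconstruction with little information.* Now let $S$ be fixed. Composing it with its distribution function, we may assume that $S$ is uniform on $[0,1]$ under Lebesgue measure. Let $\lambda_t$ be the conditional law of Lebesgue measure on $Q$ given $S=t$.

Put $n=N+1$, and let $U=(U_1<\dots<U_n)$ be uniform order statistics. Let $\psi$ be an independent, possibly random, piecewise linear increasing bijection of $[0,1]$ with slopes in $[1/2,3/2]$. Given $U$ and $\psi$, draw $V_i$ from $\lambda_{\psi(U_i)}$ independently. Given $\psi$, the vector $V=(V_1,\dots,V_n)$ is then an i.i.d. sample, sorted by $S$, from the density
$$h=(\psi^{-1})'\circ S\in[2/3,2].$$
We use this $h$, drawn independently of $g$, and regard $V$ as the sorted training sample together with $Z$. The position of $Z$ is uniform on $\{1,\dots,n\}$ and independent of $V$.

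Write $\mathcal I$ for mutual information. We claim that there is a random vector $\hat V$, conditionally independent of $(U,\psi)$ given $V$, such that
$$E\sum_{i=1}^n|V_i-\hat V_i|^2\le Cn\bar{\mathcal E},\qquad \mathcal I(V;\hat V)\le Cn\bar{\mathcal E}.\tag{A.2}$$

Given $V$, generate independent signs $W^k_{ij}$ with means $2\tau_kV_{ij}$, where $V_{ij}$ is the $j$th coordinate of $V_i$. For a given $a$, replace each sign with probability $1/2$ by an independent sign of mean $-2\tau_ka$. For each $j$, this produces labels with means $\tau_k(V_{ij}-a)$.

Apply the rule to these labels with the $i$th omitted and with $R=i-1$. Let $\phi^k_{ij}(a)$ be the probability, given $W^k$, that it decides 1. Put $\hat V^k_{ij}=\int_0^1\phi^k_{ij}$. Then $\hat V^k$ is a function of $W^k$, and (2.1) and (A.1) give
$$E\sum_i|V_i-\hat V_i^k|^2\le2dn\,\mathcal E_k/\tau_k.\tag{A.3}$$

The divergence between signs with means $\mu,\mu'\in[0,1/2]$ is at most $\frac43(\mu-\mu')^2$. Conditional mutual information is at most the mean divergence from any reference law that depends only on the conditioning variable. As reference law for $W^k$, take independent signs with means $2\tau_k\hat V^{k+1}_{ij}$. By (A.3),
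$$\mathcal I(V;W^k)-\mathcal I(V;W^{k+1})\le\mathcal I(V;W^k\mid W^{k+1})\le\tfrac{16}3\tau_k^2\,E\sum_i|V_i-\hat V_i^{k+1}|^2\le Cn\tau_{k+1}\mathcal E_{k+1}.$$
Comparison with fair signs shows that $\mathcal I(V;W^k)\to0$ as $k\to\infty$. Summing over $k$ gives $\mathcal I(V;W^0)\le Cn\bar{\mathcal E}$. Hence $\hat V=\hat V^0$ satisfies (A.2).

*Step 3. An entropy bound.* Suppose that indices $i_1,\dots,i_m$ have the following two properties:

(i) $(\psi(U_{i_1}),\dots,\psi(U_{i_m}))$ has a density $q\le\Lambda^m$;

(ii) $\sum_{v=1}^m E|V_{i_v}-\hat V_{i_v}|^2\le Cm\bar{\mathcal E}$.

Then $(V_{i_1},\dots,V_{i_m})$ has density $q(S(x_1),\dots,S(x_m))$ on $Q^m$, so its differential entropy is at least $-m\log\Lambda$. The normal law maximizes entropy for a given second moment. By (ii), the conditional entropy given $\hat V$ is therefore at most $\frac12md\log(C\bar{\mathcal E})$. Subtracting gives Shannon's lower bound (Cover and Thomas (2006)), and with (A.2) we obtain
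$$Cn\bar{\mathcal E}\ge-m\log\{\Lambda(C\bar{\mathcal E})^{d/2}\}.$$
Either the quantity in braces exceeds $1/e$, or the right side is at least $m$. Thus
$$\bar{\mathcal E}\ge c\min(m/n,\ \Lambda^{-2/d}).\tag{A.4}$$

*Step 4. Fixed reductions.* Take $m=\lfloor n^{d/(d+2)}\rfloor$ and divide $[0,1]$ into equal intervals $J_1,\dots,J_m$. On $J_v$, put
$$\psi(t)=t+\zeta_v\operatorname{dist}(t,\partial J_v),$$
where the $\zeta_v$ are independent and uniform on $[-1/2,1/2]$.

With probability tending to one, the middle third of every $J_v$ contains at least $n/(6m)$ of the $U_i$. Conditional independence gives $\mathcal I(V;\hat V\mid U)\le\mathcal I(V;\hat V)$. By Markov's inequality, there is a value of $U$ with this occupancy property for which both bounds in (A.2) hold conditionally, with tripled constants.

Apply Step 3 conditionally on that value. In each middle third, choose the index $i_v$ with the smallest mean squared error. This gives (ii). The variables $\psi(U_{i_v})$ are independent and uniform on intervals of length at least $1/(3m)$, so (i) holds with $\Lambda=3m$. Now (A.4) gives $\bar{\mathcal E}\ge cn^{-2/(d+2)}$, as required in Theorem 3.1.

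*Step 5. Independent reductions.* Let $\psi$ be the identity, so that $h\equiv1$. The prior on $g$ does not depend on $S$, so we may condition on $S$.

Take $m=\lfloor n^{(d-1)/(d+1)}\rfloor$ and $b=\lfloor n/(2m+1)\rfloor$. Choose $i_v\in((2v-1)b,2vb]$ with the smallest mean squared error, which gives (ii). Let $a_0,\dots,a_m$ count the indices before, between and after the chosen ones. Each is at least $b$, and their sum is $n-m$.

In terms of the spacings $\Delta_0,\dots,\Delta_m$, the density in (i) is $n!\prod_v\Delta_v^{a_v}/a_v!$. It is largest at $\Delta_v=a_v/(n-m)$. By $n!\le n^m(n-m)!$ and Stirling's inequalities, it is at most
$$e\,n^{m+1/2}b^{-(m+1)/2}\le(C\sqrt{nm})^m.$$
With $\Lambda=C\sqrt{nm}$, (A.4) gives $\bar{\mathcal E}\ge cn^{-2/(d+1)}$. This proves Theorem 3.2. ∎

**Proof of Proposition 4.1.**

Fix $Z=x$, and put
$$r_k=(k/N)^{1/d},\qquad \omega(r)=\sum_{i=1}^\ell|D^ig(x)|r^i.$$
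Every level satisfies $r_k^\alpha\le k^{-1/2}$. Let $k_*$ be the largest level with $\omega(r_k)\le k^{-1/2}$; level 1 qualifies for large $N$. Either $k_*$ is the top level, or the inequality fails at $2k_*$. In both cases $k_*^{-1/2}\le C\rho(x)$. It suffices to bound the fourth moment by $Ck_*^{-2}$.

*Spacings.* Let $t_i$ be the distance from $S(x)$ to the $S$-value of the $i$th listed observation, with $t_0=0$. Let $G$ be the event that
$$\frac{k}{2BN}\le t_{vk}-t_{(v-1)k}\le\frac{2Bk}{N}\qquad(v=1,\dots,2M)\tag{A.5}$$
at all levels $k\ge k_*$.

Apply the distribution function of $S(X)$, and view $[0,1]$ as a circle cut at the image of $S(x)$. In either direction, a spacing over $k$ observations has the Beta$(k,N+1-k)$ law. By Chernoff's bound, it lies outside $[k/(2N),2k/N]$ with probability at most $2e^{-k/6}$. Hence $P(G^c)\le CMk_*^{-2}$.

Since $|\hat g-g|\le2$, we may condition on training positions for which $G$ holds. Write $\mu_{kv}$ for the conditional mean of $\bar Y_{kv}$.

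*Bias.* Let $k\ge k_*$ and $u=M^{1/d}r_k$. Numbered constants below do not depend on $M$. By (4.1) and (A.5), the curve from $x$ to the $2Mk$th listed observation stays in the ball of radius $C_1u$ about $x$. The $M$ groups lie on consecutive pieces of the curve, each of diameter at most $C_2r_k$. The union of these pieces contains a cube $K$ of side $c_1u$.

Let $p$ be the Taylor polynomial of $g-g(x)$ at $x$, of degree $\ell$. Rescale by $u$ and use the equivalence of norms on polynomials of degree at most $\ell$ without constant term. This gives
$$\max_Kp-\min_Kp\ge c_2\omega(u),\qquad |\nabla p|\le C_3\omega(u)/u\ \text{ on the ball}.$$
By compactness, the constants are uniform in the position of $K$.

On each piece, $p$ therefore varies by at most $C_2C_3M^{-1/d}\omega(u)$. Fix $M$ so large that this is at most $c_2\omega(u)/4$. Consider the pieces containing the maximum and the minimum of $p$ on $K$. The averages of $p$ over their groups differ by at least $c_2\omega(u)/2\ge c_2\omega(r_k)/2$.

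With $M$ fixed, the Taylor remainder is at most $Cr_k^\alpha\le Ck^{-1/2}$. Thus, for a constant $C_*$ and all levels $k\ge k_*$,
$$\max_v\mu_{kv}-\min_v\mu_{kv}\ge c\,\omega(r_k)-C_*k^{-1/2},\qquad |\mu_{kv}-g(x)|\le C_*\{\omega(r_k)+k^{-1/2}\}.\tag{A.6}$$
The groups at lower levels lie in the ball belonging to $k_*$, so
$$|\mu_{kv}-g(x)|\le2C_*k_*^{-1/2}\le2C_*k^{-1/2}\qquad(k\le k_*).\tag{A.7}$$

*Noise.* Put $\xi_k=k^{1/2}\max_v|\bar Y_{kv}-\mu_{kv}|$. These variables are conditionally independent, and Hoeffding's inequality gives $P(\xi_k>y)\le2Me^{-y^2/2}$. By (A.7), a level $k\le k_*$ can be rejected only if $\xi_k>T-2C_*$. Fix $T$ so that this has probability at most $1/8$.

If $\hat k=k<k_*$, then all the levels $2k,4k,\dots,k_*$ were rejected. Independence and (A.7) give
$$E\big[(\hat g-g)^4;\ \hat k=k\big]\le Ck^{-2}(k/k_*)^3.$$
If $\hat k=k\ge k_*$, then (4.2) and the first inequality in (A.6) imply $\omega(r_k)\le C(1+\xi_k)k^{-1/2}$. The second inequality in (A.6) then gives
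$$E\big[(\hat g-g)^4;\ \hat k=k\big]\le Ck^{-2}.$$
Summed over the respective levels, each bound is at most $Ck_*^{-2}$. ∎

**Proof of Lemma 4.2.**

Put
$$\gamma=\frac{\alpha}{1+\alpha\beta},\qquad\theta=\frac{\alpha-1}{1+\alpha\beta}.$$
The assumptions give $0<\theta\le1$, $\beta\theta<1$ and $(1+\theta)/(1+\beta)=\gamma$.

We use the standard sublevel estimate (see Carbery et al. (1999)). If $f\in C^j$, $j\ge1$, and $|f^{(j)}|\ge\eta>0$ on an interval, then within that interval
$$|\{|f|\le\epsilon\}|\le C_j(\epsilon/\eta)^{1/j}.\tag{A.8}$$

*Reduction to lines.* There is a finite set of unit vectors $e$ such that $|D^ig|\le C\max_e|\partial_e^ig|$. By Fubini's theorem, it suffices to prove (4.4) for the restriction $\varphi$ of $g$ to a line segment $J$, with $\varphi^{(i)}$ in place of $D^ig$.

*Rescaling.* We localize according to the size of the derivatives, in the manner of Fefferman and Phong (1978). For $t\in J$ with $\varphi(t)\ne0$, put
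$$\Delta=\max_{0\le j\le\ell}|\varphi^{(j)}(t)|^{1/(\alpha-j)}\le C,\qquad f(y)=\Delta^{-\alpha}\varphi(t+\Delta y).$$
Then $|f^{(j)}(0)|\le1$ for all $j\le\ell$, with equality for some $j=m$. The Hölder constant of $f^{(\ell)}$ is at most $C$. Hence, for a small constant $c_0$, on the interval $A=\{y:|y|<c_0,\ t+\Delta y\in J\}$ we have
$$|f^{(j)}|\le2\quad(0\le j\le\ell),\qquad|f^{(m)}|\ge1/2.$$
With $s=\sigma\Delta^{-(1+\alpha\beta)}$, the condition in (4.4) becomes $|f|^{1+i\beta}\le s^i|f^{(i)}|$. We claim that
$$\int_A|f|\,1\{|f|^{1+i\beta}\le s^i|f^{(i)}|\}\le Cs^\gamma.\tag{A.9}$$

*The local bound.* The claim is immediate for $s\ge1$, so let $s<1$. For $\epsilon$ an integer power of two, let $A_\epsilon$ be the part of $A$ where the condition holds and $\epsilon<|f|\le2\epsilon$. Put $w=s\epsilon^{-\beta}$. On $A_\epsilon$ we have $|f^{(i)}|\ge\epsilon w^{-i}$. If this set is nonempty, then $\epsilon\le2w^i$, and consequently $\epsilon\le2s^{1/(1+\beta)}$.

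When $w\le1$ and $A_\epsilon$ is nonempty, we have $|A_\epsilon|\le Cw$ in each of three cases.

- If $m>i$, Rolle's theorem shows that $f^{(i)}$ takes each value at most $\ell$ times on $A$. The set where $|f^{(i)}|\ge\epsilon w^{-i}$ is thus a union of at most $2\ell+1$ intervals. Apply (A.8) with $j=i$ on each of them.
- If $1\le m\le i$, then (A.8) with $j=m$ gives $|A_\epsilon|\le C\epsilon^{1/m}\le Cw^{i/m}\le Cw$.
- If $m=0$, then $1/4\le\epsilon\le2w$, so $|A_\epsilon|\le2c_0\le Cw$.

For every $w$, therefore, $|A_\epsilon|\le C\min(1,w)\le Cw^\theta$. The left side of (A.9) is at most
$$Cs^\theta\sum_{\epsilon\le2s^{1/(1+\beta)}}\epsilon^{1-\beta\theta}\le Cs^{(1+\theta)/(1+\beta)}=Cs^\gamma,$$
which proves the claim.

*Covering.* In the original scale, (A.9) bounds the integral over $J\cap(t-c_0\Delta,t+c_0\Delta)$ by
$$C\Delta^{1+\alpha}s^\gamma=C\Delta\sigma^\gamma.$$
Any compact subset of $\{\varphi\ne0\}$ has a finite cover by these open intervals. In a minimal subcover, no point belongs to more than two of them. They all lie in an interval of bounded length, so their values of $\Delta$ sum to at most $C$. Adding the bounds and exhausting $\{\varphi\ne0\}$ by compact sets proves the lemma. ∎
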